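# The $T^{-1/2}$ Rate of Constant-Step Stochastic Mirror Descent Is Tight on a Fixed Constrained Tensor Decomposition Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work asks whether the convergence rate of fiber-sampled stochastic mirror descent (SMD) for canonical polyadic decomposition (CPD) can be improved. Pu, Ibrahim, Fu and Hong bounded the smallest expected stationarity measure among $T$ iterates by $O(T^{-1/2})$. Known lower bounds of this order choose the objective after $T$, so they do not exclude a faster rate on every fixed CPD problem. We construct one third-order problem, with the generalized Kullback–Leibler (KL) loss and a fixed initial point, on which the expected measure at iteration $t$ is at least $c/\sqrt{t+1}$ for every $t$ and every constant step size. Its constraints are polytopes that fix some factor entries and tie others together. The same problem works for the entropy, Burg, Euclidean and power kernels. A second problem gives the same bound under uniformly random initialization. The proof rests on rare visits of a sampling-driven random walk to a thin set, each of which starts a late descent.

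## I. Introduction

Count tensors are commonly fitted by CPD models under non-Euclidean losses such as the generalized KL divergence [2]. For large tensors, Pu et al. [1] proposed `SmartCPD`, which combines mirror descent with the block-randomized fiber sampling of [3]. Their guarantee covers strongly convex kernels and convex constraint sets, provided that the iterates stay in a compact set. With the step size $T^{-1/2}$, one of the first $T$ iterates has an expected Bregman stationarity measure of order $T^{-1/2}$.

There is a good reason to suspect that this bound is loose. A CPD objective is an analytic function of finitely many variables, and bounded gradient trajectories of such functions have finite length [4]. Along such a trajectory, the smallest squared gradient up to time $\tau$ is therefore $O(\tau^{-2})$, whereas the analysis in [1] only uses $O(\tau^{-1})$. Balancing $(\eta T)^{-2}$ against a noise level $\eta$ suggests that a smaller step size $\eta$ would give the rate $T^{-2/3}$ on each fixed problem. We show that this heuristic fails. In the generality of [1], tuning a constant step size cannot even give $o(T^{-1/2})$.

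### A. Prior Works

The $O(T^{-1/2})$ bound for nonconvex stochastic gradient descent (SGD) is due to Ghadimi and Lan [5]. Constrained and Bregman versions appear in [6], [7].

The closest lower bounds are those of Drori and Shamir [8] for SGD and of Arjevani et al. [9] for general stochastic first-order methods. In both works, the hard function depends on the horizon or the target accuracy. Cartis et al. [10] gave fixed functions on which deterministic steepest descent nearly attains its worst-case rate. These are pieced together by interpolation on an unbounded domain, so the finite-length argument does not apply to them. For analytic objectives, Tadić [11] derived almost sure rates for SGD from the Łojasiewicz inequality. Table I compares these lower bounds with ours.

**Table I. Lower bounds for reaching stationarity.**

| Work | Methods | Same problem for all $T$ | Objective |
|---|---|---|---|
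| [8] | SGD | No | smooth |
| [9] | stochastic first-order | No | smooth, growing dimension |
| [10] | steepest descent | Yes | piecewise, unbounded domain |
| This work | constant-step SMD and projected SGD | Yes | analytic finite sum on a polytope |

Other recent works show that mirror descent can stall near nonstationary boundary points [12], and can need exponential time in potential games [13]. These results concern the distance from true stationarity. They do not bound the measure of [1] from below.

Two of our ingredients are classical. Treating small and large step sizes with separate coordinates is a standard device in SGD lower bounds. Estimating visits to a thorn-shaped set scale by scale is the idea behind Wiener's test for random walks [14].

### B. Contributions

- **A tight bound on one problem.** We give a KL CPD problem with polytope constraints, together with an initial point, on which the expected measure is at least $c/\sqrt{t+1}$ for all $t$ and all constant step sizes. The problem does not depend on the kernel, which only needs a continuous positive second derivative on $[1,2]$. To our knowledge, no single analytic problem was known to attain this rate, even for projected SGD.

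- **Random initialization.** The same data tensor with different polytopes gives the same bound when the initial factors are uniform on their constraint sets.

- **Diminishing step sizes.** A simpler box-constrained example covers all nonincreasing step size sequences chosen independently of $T$. For the kernel $a^{-\alpha}$, it limits the rate exponent to $(2+\alpha)/(3+2\alpha)$, which tends to $1/2$ as $\alpha$ grows.

### C. Notation

Superscripts $s$ and $t$ index iterations. The symbols $c$ and $C$ denote positive constants that may change between occurrences. They may depend on the problem, the batch size, the kernel and the parameter $\lambda$ below, but never on $t$ or on the step size. The phrase "for large $t$" refers to a threshold of the same kind. The operator $\mathrm{clip}_J$ projects onto the interval $J$, and $|\cdot|_\infty$ is the maximum norm.

## II. CPD under the KL Loss

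For a count tensor $X$ with index set $\mathcal I$, consider

$$
\min_{A_n\in\mathcal A_n}\ F(A)=\frac1{|\mathcal I|}\sum_{i\in\mathcal I}\ell(X_i,M_i),\qquad M_i=\sum_{r=1}^R\prod_{n=1}^N A_n(i_n,r),
$$

where $\ell(x,m)=m-x\log(m+\epsilon)$. We allow any $\epsilon\in(0,1/4]$, which includes the value $10^{-9}$ used in [1].

An iteration of `SmartCPD` draws a mode $n$ uniformly, and then draws $B$ distinct mode-$n$ fibers uniformly. Let $\hat G$ be the gradient, with respect to $A_n$, of the average loss over the entries of these fibers. The other factors are left unchanged, and

$$
A_n^{t+1}=\arg\min_{A_n\in\mathcal A_n}\ \langle\hat G,A_n\rangle+\eta_t^{-1}D_\phi(A_n,A_n^t).
$$

Here $D_\phi$ is the entrywise Bregman divergence of the kernel $\phi$. Entries that the constraints hold constant are left out of $D_\phi$.

Stationarity is measured by

$$
\mathcal S(A)=D_\phi(\hat A,A),\qquad \hat A=\arg\min_{A'_n\in\mathcal A_n}\ F(A')+\frac1{2\lambda}D_\phi(A',A).
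$$

The parameter $\lambda>0$ is fixed and satisfies $2\lambda L<1$, where $L$ is a relative smoothness constant of $F$. For compact convex constraint sets and a kernel that is strongly convex on them, [1, Theorem 1 and its proof] gives

$$
\frac1T\sum_{t=0}^{T-1}\mathbb E\,\mathcal S(A^t)\le \frac C{\sqrt T}\qquad\text{when }\eta_t\equiv T^{-1/2}, \tag{1}
$$

with $C$ uniform over the initial points.

We call $\phi$ *admissible* if it is twice continuously differentiable with $\phi''>0$ on $[1,2]$. This includes $a\log a$, $-\log a$, and $a^\mu$ for $\mu>1$ or $\mu<0$, which are the kernels listed in [1].

## III. Proposed Construction

### A. Encoding Polynomials in a CPD Model

We take $N=3$, side length $I\ge15$, and any batch size $1\le B\le I^2-15$. The factors are parametrized by scalar variables $z\in[0,1]$, each assigned to one mode.

Write $z^\uparrow=1+z$ and $z^\downarrow=2-z$. Consider a product of such expressions with at most one variable from each mode. It can be realized by a rank-one component supported at a diagonal position $(k,k,k)$. The component's column in $A_n$ has one nonzero entry, in row $k$. This entry is the expression belonging to mode $n$, or $1$ if there is none. A positive constant is realized in the same way with fixed entries.

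Let $x,y,z$ belong to different modes. The following identities hold up to additive constants:

$$
\begin{aligned}
x&\equiv x^\uparrow, &-x&\equiv x^\downarrow,\\
xy&\equiv x^\uparrow y^\uparrow-x-y, &-xy&\equiv x^\downarrow y^\uparrow+x-2y,
\end{aligned}
$$

$$
-xyz\equiv x^\downarrow y^\uparrow z^\uparrow+xy+xz-2yz+x-2y-2z.
$$

Applied recursively, they express $\pm x$, $xy$, $-xy$ and $-xyz$ with $1$, $3$, $4$ and $20$ nonnegative components, respectively.

We let $\mathcal A_n$ be the set of matrices obtained as the mode-$n$ variables range over $[0,1]$. It is a polytope of nonnegative matrices whose nonconstant entries lie in $[1,2]$.

### B. The Two Instances

Both instances use variables $p_1,q$ in mode 1 and $p_2$ in mode 2. They also use a polynomial $P$ and one or more variables $y_j$, specified below. The data and the model vanish outside the diagonal positions in Table II. Up to a constant, $I^3F=\sum_k f_k$.

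**Table II. Entries at position $(k,k,k)$ and their losses $f_k$, up to constants.**

| $k$ | $X$ | $M$ | $f_k$ |
|---|---|---|---|
| 1 | 0 | $P+\text{constant}$ | $P$ |
| 2 | 4 | $p_1^\uparrow+p_2^\downarrow+1-\epsilon$ | $p_1-p_2-4\log(4+p_1-p_2)$ |
| 3 | 6 | $p_1^\uparrow p_2^\uparrow+p_1^\downarrow+p_2^\downarrow+1-\epsilon$ | $p_1p_2-6\log(6+p_1p_2)$ |
| 4 | 0 | $q^\uparrow$ | $q$ |
| 5 | 3 | $q^\uparrow$ | $q-3\log(1+q+\epsilon)$ |
| $4+2j$ | 0 | $y_j^\uparrow$ | $y_j$ |
| $5+2j$ | 0 | $y_j^\downarrow$ | $-y_j$ |

**Instance 1 (fixed initial point).** Put $y_1,\dots,y_4,u$ in mode 1, $y_5,v$ in mode 2, and $w$ in mode 3. Let

$$
P=w\,(y_1+y_2+y_3-y_4y_5)-wu-uv.
$$

Initially $p_1=p_2=1$ and all other variables are zero. The model has $R=56$ components.

**Instance 2 (random initial point).** Put $y=y_1$ and $u$ in mode 1, $w,v$ in mode 2, and $g$ in mode 3. Let

$$
P=w\,(2y-1)-wu-uv+g\,(1+w+u+v).
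$$

The initial variables are independent and uniform on $[0,1]$, so each $A_n^0$ is uniform on $\mathcal A_n$. The model has $R=36$ components.

In statements that cover both instances, we set $g\equiv0$ in Instance 1.

### C. Scalar Form of the Updates

Let the variable $z$ occupy $n_z^\uparrow$ entries as $z^\uparrow$ and $n_z^\downarrow$ entries as $z^\downarrow$. Define

$$
\Phi_z(x)=n_z^\uparrow\phi(1+x)+n_z^\downarrow\phi(2-x),\qquad \pi_z(x)=\Phi_z'(x)-\Phi_z'(0).
$$

Admissibility gives $c\le\pi_z'\le C$ on $[0,1]$. We drop the subscript of $\pi$ when the variable is clear.

In each mode, distinct diagonal positions lie on distinct fibers. An iteration therefore amounts to a draw $(n,\mathcal K)$ of a mode and an independent set $\mathcal K\subseteq\{1,\dots,15\}$ of terms. The law of $\mathcal K$ is invariant under permutations. Since $B\le I^2-15$, every set with at most one element has positive probability.

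On the feasible set, $D_\phi$ is the sum of the scalar divergences of the $\Phi_z$. With $\gamma_t=\eta_t/(BI)$, each variable $z$ of the drawn mode is thus updated by

$$
\pi(z^{t+1})=\mathrm{clip}_{[0,\pi(1)]}\Big(\pi(z^t)-\gamma_t\sum_{k\in\mathcal K}\partial_zf_k\Big). \tag{2}
$$

**Remark 1.** The idea behind Instance 1 is as follows. While $w=0$, the variables $y_j$ perform a random walk, which covers a distance of order $\varrho=\gamma\sqrt t$ in $t$ iterations. The variables $w,u,v$ stay at zero until the walk enters the thorn $y_1+y_2+y_3<y_4y_5$. After that, $u$ and $v$ can amplify each other, and the gradient is large for about $1/\gamma$ iterations.

At distance $\varrho$, the thorn has a three-dimensional cross section of radius $\varrho^2$, which the walk hits with probability of order $\varrho$. The hitting times are spread over about $t$ iterations. Hence the chance of a large gradient at iteration $t$ should be of order $\varrho/(\gamma t)=t^{-1/2}$, regardless of $\gamma$. The next section proves this lower bound.

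## IV. Convergence Analysis

The lemmas of this section apply to both instances and to any admissible kernel. Let $q^*=1/2-\epsilon$, and let $\mathcal W$ be the set of states with $g=0$ and $1/4\le u+v\le1/2$. We first identify three sources of nonstationarity.

**Lemma 1.** *At every feasible point,*

$$
\mathcal S(A)\ge c\,\max\big\{(q-q^*)^2,\ (p_1+p_2)^6,\ \mathbf 1_{\mathcal W}(A)\big\}.
$$

*Proof:* See Appendix A.

The first two sources handle large and small step sizes.

**Lemma 2.** *If $(\gamma_t)$ is a deterministic nonincreasing sequence, then $\mathbb E(q^t-q^*)^2\ge c\min\{\gamma_t,1\}$ for all $t$.*

*Proof:* See Appendix B.

**Lemma 3.** *For large $t$ and any constant step size with $\gamma\le t^{-5/6}$, we have $\mathbb E(p_1^t+p_2^t)^6\ge ct^{-1/2}$.*

*Proof:* See Appendix C.

The step sizes between these two ranges are the ones that the finite-length heuristic favors. The next lemma treats them and is the main step of the analysis.

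**Lemma 4.** *There is a constant $\rho\in(0,1)$ such that, for large $t$ and any constant step size with $t^{-5/6}\le\gamma\le\rho t^{-1/2}$,*

$$
\Pr(A^t\in\mathcal W)\ge ct^{-1/2}.
$$

*Proof:* See Appendix D.

Together, the lemmas give the main result.

**Theorem 1.** *Consider Instance 1 or Instance 2, with $I\ge15$, $1\le B\le I^2-15$ and an admissible kernel. There is $c>0$ such that, for every constant step size $\eta>0$ and every $t\ge0$, `SmartCPD` satisfies*

$$
\mathbb E\,\mathcal S(A^t)\ge\frac c{\sqrt{t+1}}.
$$

*For Instance 2, the expectation includes the initialization. Consequently,*

$$
\inf_{\eta>0}\ \min_{0\le t<T}\ \mathbb E\,\mathcal S(A^t)=\Theta(T^{-1/2}).
$$

*Proof:* For large $t$, combine Lemma 1 with Lemma 3 if $\gamma\le t^{-5/6}$, with Lemma 2 if $\gamma\ge\rho t^{-1/2}$, and with Lemma 4 otherwise.

For each of the finitely many remaining $t$, the probability that terms 4 and 5 have not yet been drawn is at least a constant. On this event $q^t=q^0$. Since $\mathbb E(q^0-q^*)^2\ge c$, Lemma 1 gives the bound. The matching upper bound is (1). ∎

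**Remark 2.** The proofs do not need the modes to be updated separately. They also apply to projected SGD on the unit cube that draws one $f_k$ uniformly and updates all variables. One takes $\pi(z)=z$ and reads each draw $(n,\{k\})$ as a draw of term $k$. Hence the $T^{-1/2}$ rate of constant-step projected SGD [6] is attained by a single sum of 15 analytic functions on $[0,1]^{11}$.

The work [1] also proves convergence, without a rate, for diminishing step sizes. In that regime we obtain a weaker bound that depends on the kernel.

**Proposition 1.** *Let $X=\begin{bmatrix}0&0\\0&3\end{bmatrix}$ and $R=B=1$, with the KL loss, $\mathcal A_1=[0,1]\times[1,2]$, $\mathcal A_2=\{(1,1)\}$ and $A_1^0=(1,1)$. Let $\phi(a)=a^{-\alpha}$ with $\alpha>0$, or $\phi(a)=-\log a$ with $\alpha=0$. For every deterministic nonincreasing sequence $(\eta_t)_{t\ge0}$,*

$$
\limsup_{T\to\infty}\ T^{\frac{2+\alpha}{3+2\alpha}}\ \min_{t\le T}\mathbb E\,\mathcal S(A^t)>0.
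$$

*Proof:* See Appendix E.

For such sequences, therefore, no exponent above $1/2$ holds for all the kernels of [1], even under box constraints.

## V. Conclusion

We showed that the constant-step guarantee for `SmartCPD` is attained, up to a constant and at every horizon, by a fixed KL decomposition problem. Neither analyticity, nor a different admissible kernel, nor a better constant step size improves the order of the bound.

The result has three limits. First, it concerns the expectation at a prescribed iteration, as [1] does, and does not bound the best iterate of an individual run. Second, the instances use tied factor entries and the linearity of the KL loss at zero counts. Other losses and plain nonnegativity constraints are not settled. Third, we do not treat horizon-dependent decaying schedules, adaptive step sizes or variance reduction.

## References

[1] W. Pu, S. Ibrahim, X. Fu, and M. Hong, "Stochastic mirror descent for low-rank tensor decomposition under non-Euclidean losses," arXiv:2104.14562, 2021.

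[2] D. Hong, T. G. Kolda, and J. A. Duersch, "Generalized canonical polyadic tensor decomposition," *SIAM Review*, 2020.

[3] X. Fu, S. Ibrahim, H.-T. Wai, C. Gao, and K. Huang, "Block-randomized stochastic proximal gradient for low-rank tensor factorization," *IEEE Trans. Signal Process.*, 2020.

[4] K. Kurdyka, "On gradients of functions definable in o-minimal structures," *Ann. Inst. Fourier*, 1998.

[5] S. Ghadimi and G. Lan, "Stochastic first- and zeroth-order methods for nonconvex stochastic programming," *SIAM J. Optim.*, 2013.

[6] D. Davis and D. Drusvyatskiy, "Stochastic model-based minimization of weakly convex functions," *SIAM J. Optim.*, 2019.

[7] S. Zhang and N. He, "On the convergence rate of stochastic mirror descent for nonsmooth nonconvex optimization," arXiv:1806.04781, 2018.

[8] Y. Drori and O. Shamir, "The complexity of finding stationary points with stochastic gradient descent," *Proc. ICML*, 2020.

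[9] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Math. Program.*, 2023.

[10] C. Cartis, N. I. M. Gould, and Ph. L. Toint, "On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems," *SIAM J. Optim.*, 2010.

[11] V. B. Tadić, "Convergence and convergence rate of stochastic gradient search in the case of multiple and non-isolated extrema," *Stochastic Process. Appl.*, 2015.

[12] H. Chen, J. Li, and A. M.-C. So, "Spurious stationarity and hardness results for Bregman proximal-type algorithms," arXiv:2404.08073.

[13] I. Anagnostides, I. Panageas, N. Patris, and T. Sandholm, "(Doubly) exponential lower bounds for follow the regularized leader in potential games," arXiv:2601.23248, 2026.

[14] K. Itô and H. P. McKean, "Potentials and the random walk," *Illinois J. Math.*, 1960.

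[15] G. F. Lawler and V. Limic, *Random Walk: A Modern Introduction*. Cambridge Univ. Press, 2010.

## Appendix A. Proof of Lemma 1

Let $\mathbf z$ and $\hat{\mathbf z}$ be the variable vectors of $A$ and $\hat A$. The optimality condition for $\hat A$ reads

$$
\hat z=\mathrm{clip}_{[0,1]}\Big(\hat z-\partial_zF(\hat A)-\frac{\pi(\hat z)-\pi(z)}{2\lambda}\Big).
$$

The maps $\mathrm{clip}$, $\pi$ and $\partial_zF$ are Lipschitz. Hence

$$
\mathrm{res}_z:=\big|z-\mathrm{clip}_{[0,1]}(z-\partial_zF(A))\big|\le C\|\hat{\mathbf z}-\mathbf z\|.
$$

Strong convexity of the $\Phi_z$ then gives $\mathcal S(A)\ge c\,\mathrm{res}_z^2$ for each $z$. Note that $\mathrm{res}_z=\min\{\partial_zF,z\}$ if $\partial_zF\ge0$, and $\mathrm{res}_z=\min\{-\partial_zF,1-z\}$ otherwise.

For the first bound, $I^3\partial_qF=2(q-q^*)/(1+q+\epsilon)$, so $\mathrm{res}_q\ge c|q-q^*|$.

For the second, suppose $p_1\ge p_2$. Then $\partial_{p_1}F\ge c(p_1-p_2+p_1p_2^2)\ge cp_1^3$, because one of $p_1-p_2$ and $p_2$ is at least $p_1/2$. Thus $\mathrm{res}_{p_1}\ge cp_1^3$. The case $p_2\ge p_1$ is the same with the roles exchanged.

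For the third, on $\mathcal W$ we have $I^3\partial_uF\le-v$ and $I^3\partial_vF=-u$. Moreover, $u,v\le1/2$ and $\max\{u,v\}\ge1/8$. So $\mathrm{res}_u$ or $\mathrm{res}_v$ is at least $c$. ∎

## Appendix B. Proof of Lemma 2

Let $\zeta=\pi(q)-\pi(q^*)$. It ranges over an interval containing $[-2b,2b]$ for some constant $b>0$. An iteration replaces $\zeta$ by the clipped value $\zeta'$ of $\zeta-\gamma G$. Conditionally on the past, $|G|\le C$ and $|\mathbb EG|\le C|\zeta|$. Each of the events $G=0$ and $G=1$ has conditional probability at least $c$.

For a small enough constant $\bar\gamma\le\min\{b,1\}$ and all $\gamma\le\bar\gamma$, we have

$$
\mathbb E[\zeta'^2\mid\zeta]\ge(1-C_1\gamma)\zeta^2+c_1\gamma^2,\qquad C_1\bar\gamma\le1. \tag{3}
$$

Indeed, if $|\zeta|\le b$, no clipping occurs and (3) follows by expanding the square. If $|\zeta|>b$, then $\zeta'^2\ge\zeta^2-C\gamma|\zeta|$, which gives (3) after enlarging $C_1$.

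Now let $\gamma>\bar\gamma$. If $|\zeta|\ge\bar\gamma/2$, the outcome $G=0$ gives $|\zeta'|\ge\bar\gamma/2$. Otherwise, the outcome $G=1$ does. In both cases $\mathbb E\zeta'^2\ge c_2$.

Put $c_3=\min\{c_1/C_1,\ c_2,\ \mathbb E(\zeta^0)^2\}>0$. The two cases show that $\mathbb E(\zeta^t)^2\ge c_3\min\{\gamma_t,1\}$ implies $\mathbb E(\zeta^{t+1})^2\ge c_3\min\{\gamma_t,1\}$. Since $\gamma_{t+1}\le\gamma_t$ and $\pi$ is Lipschitz, induction completes the proof. ∎

## Appendix C. Proof of Lemma 3

Let $Z=\pi_{p_1}(p_1)+\pi_{p_2}(p_2)$, which is within constant factors of $p_1+p_2$. For small $\gamma$, term 2 moves a variable toward the other one without passing it, and term 3 only lowers it. Hence clipping never lowers $Z$.

Term 3 lowers $Z$ by at most $C\gamma Z^3$. Since $\partial_{p_1}f_2=-\partial_{p_2}f_2$ and the modes are equally likely, the contributions of term 2 are martingale differences bounded by $\gamma/3$. By Kolmogorov's inequality, with probability at least $1/2$, their sum over every subinterval of $[0,t]$ is at most $2\gamma\sqrt t\le2t^{-1/3}$ in absolute value.

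Assume this event and $p_1^0\ge1/2$. Together they have probability at least $1/4$. Let $h=c_4t^{-1/12}$, so that $Z^0\ge2h$ for large $t$. If $Z^t<2h$, sum the updates from the last time at which $Z\ge2h$. Using $\gamma t\le t^{1/6}$, we get

$$
Z^t\ge2h-\gamma-C\gamma t\,h^3-2t^{-1/3}\ge2h-Cc_4^2h-3t^{-1/3}.
$$

For small $c_4$ and large $t$, the right side is at least $h$. Thus $(Z^t)^6\ge ct^{-1/2}$ with probability at least $1/4$. ∎

## Appendix D. Proof of Lemma 4

Throughout, $\tau=\gamma t$, so that $t^{1/6}\le\tau\le\rho\sqrt t$. The threshold for "large $t$" is chosen after all other constants. We use two facts.

**Fact 1** (local central limit theorem [15, Ch. 2]). *Let $S_s$ be a random walk on $\mathbb Z^d$ started at $0$. Suppose that its increments are bounded and symmetric, and take each of the values $0,\pm e_1,\dots,\pm e_d$ with positive probability. Then there is a nondegenerate centered Gaussian density $\mathfrak g$ such that*

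$$
\sup_x\big|s^{d/2}\Pr(S_s=x)-\mathfrak g(x/\sqrt s)\big|\to0\qquad(s\to\infty).
$$

**Fact 2.** *Fix $c_0>0$ and let $t$ be large.*

*(a) If $g=0$ and $\partial_wP\le-c_0\gamma$ at some iteration, then, with conditional probability at least $c$, we have $u+v>1/2$ within $t/4$ further iterations.*

*(b) A run with $g=0$ that passes from $u+v=0$ to $u+v>1/2$ spends at least $c/\gamma$ iterations in $\mathcal W$.*

*Proof:* Once $g=0$, it remains zero. Then $u$ and $v$ are nondecreasing, with increments at most $C\gamma$. This proves (b).

For (a), with probability at least $c$ the next two draws use term 1 alone, first in the mode of $w$ and then in the mode of $u$. By (2), they give $w\ge c\gamma^2$ and then $u\ge c\gamma^3$.

Let $V=\pi_u(u)+\pi_v(v)$. While $u+v\le1/2$, neither variable is clipped from above. One of the draws $(1,\{1\})$ and $(2,\{1\})$ then raises $V$ by at least $\gamma\max\{u,v\}\ge c\gamma V$. So $\log V$ is nondecreasing, bounded above, and has drift at least $c\gamma$. By optional stopping, the expected time until $u+v>1/2$ is at most $C\gamma^{-1}\log(1/\gamma)\le Ct^{5/6}\log t$. Markov's inequality gives (a). ∎

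### 1) Instance 1

**Step 1: the reflected walk.** At iteration $s$, let $\gamma\xi_j^s$ be the contribution of terms $4+2j$ and $5+2j$ to the argument of the clip in (2) for $y_j$. Set $\xi_j^s=0$ if the mode of $y_j$ is not drawn.

The vectors $\xi^s\in\{-1,0,1\}^5$ are i.i.d. They take the values $0$ and $\pm e_j$ with positive probability. Their law is invariant under a sign change of any single coordinate. Define, coordinatewise,

$$
Y^{s+1}=\max\{Y^s+\xi^s,0\},\qquad Y^0=0.
$$

Write $a(Y)=Y_1+Y_2+Y_3$, and let $\mathsf p_s$ be the $s$-step transition kernel of this walk. From any starting point, the following hold for $s,m\ge1$.

- **(R1)** $\mathsf p_s$ is symmetric, and $\mathsf p_s(Y,Y')\le Cs^{-5/2}$.
- **(R2)** For each $D>0$ there is $c_D>0$ such that $\mathsf p_s(Y,Y')\ge c_Ds^{-5/2}$ whenever $|Y-Y'|_\infty\le D\sqrt s$ and $s$ is large in terms of $D$.
- **(R3)** $\Pr(\max_{s\le m}|Y^s-Y^0|_\infty\ge h)\le5m/h^2$.
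- **(R4)** $\Pr(a(Y^s)\le r\text{ for some }s\ge m)\le Cr/\sqrt m$ for $r\ge1$.

To see these, apply the 1-Lipschitz map $x\mapsto|x+\frac12|-\frac12$ to each coordinate of the unreflected walk. By the sign invariance, the result has the law of $(Y^s)$. Hence $\mathsf p_s(Y,Y')$ is a sum of 32 point probabilities of the unreflected walk, at displacements whose $j$th coordinate is $Y_j'-Y_j$ or $-1-Y_j'-Y_j$. Sign invariance and Fact 1 now give (R1) and (R2). Kolmogorov's inequality gives (R3).

For (R4), apply Fact 1 to the first three coordinates. The expected number of times $s\ge m$ with $a(Y^s)\le13r$ is at most $Cr^3\sum_{s\ge m}s^{-3/2}\le Cr^3/\sqrt m$. By (R3) with $h=4r$, a visit to $\{a\le r\}$ produces at least $r^2$ such times with probability at least $11/16$. The strong Markov property gives (R4).

Let $\Lambda=\min_j\pi_{y_j}(1)/\gamma-1$. Define $H$ to consist of the points $Y$ with $|Y|_\infty\ge\Lambda$, together with those remaining points for which $y_j=\pi^{-1}(\gamma Y_j)$ satisfies $y_1+y_2+y_3<y_4y_5$. Let $\sigma$ be the first time that $Y^s\in H$. Induction on (2) shows that

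$$
\pi(y_j^s)=\gamma Y_j^s,\qquad w^s=u^s=v^s=0\qquad\text{for }s\le\sigma. \tag{4}
$$

We write $\Pr_Y$ for the law of the walk and of the variables $(y,w,u,v)$ started from such a state $Y$.

Fix $\kappa\ge1$ with $z/\kappa\le\pi(z)\le\kappa z$ for all variables. Then

$$
Y\in H,\ |Y|_\infty<\Lambda\quad\Longrightarrow\quad a(Y)<\kappa^3\gamma Y_4Y_5. \tag{5}
$$

**Step 2: the set $H$ is rarely hit.** Let $K$ be a large integer. Call $Y$ *remote* if

$$
|Y|_\infty\le3\sqrt t\quad\text{and}\quad a(Y)\ge K(1+\gamma b^2),\qquad\text{where }b=\max\{Y_4,Y_5\}.
$$

We claim that, for large $K$ and small $\rho$, every remote point satisfies

$$
\Pr\nolimits_Y(\sigma\le t)\le C(K^{-1/2}+\rho^{1/2}), \tag{6}
$$

with $C$ independent of $K$ and $\rho$.

Put $a=a(Y)$ and $m_0=\lceil a^2/K\rceil\le2a^2/K$. By (R3), except with probability $360/K$, no coordinate moves by $a/6$ up to time $m_0$. On this event, for $s\le m_0$, we have $a(Y^s)\ge a/2$ and $|Y^s|_\infty\le5\sqrt t<\Lambda$. Since $\gamma a\le9\rho$, we also have

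$$
\kappa^3\gamma Y_4^sY_5^s\le2\kappa^3\gamma(b^2+a^2)\le2\kappa^3(K^{-1}+9\rho)\,a\le a/2.
$$

By (5), the walk avoids $H$ up to time $m_0$.

Next consider the intervals $[m,2m]$ with $m=2^im_0\le t$. Let $h_m=\rho^{-1/4}m^{3/8}t^{1/8}$. By (R3), a displacement of $h_m$ by time $2m$ has probability at most $10\rho^{1/2}(m/t)^{1/4}$. Without such a displacement,

$$
|Y^s|_\infty\le(3+\rho^{-1/4})\sqrt t\le(3\rho+\rho^{3/4})/\gamma<\Lambda.
$$

By (5), a visit to $H$ during $[m,2m]$ then requires $a(Y^s)\le1+2\kappa^3\gamma(b^2+h_m^2)$. By (R4), this has probability at most

$$
C\,\frac{1+\gamma b^2}{\sqrt m}+C\,\frac{\gamma h_m^2}{\sqrt m}\le\frac{Ca}{K\sqrt m}+C\rho^{1/2}(m/t)^{1/4}.
$$

Summing these geometric series over $m$ proves (6).

**Step 3: the law of the walk before $\sigma$.** Let $Y,Y'$ be remote, and let $t/4\le s\le t$. By (R2) with $D=6$, we have $\mathsf p_s(Y,Y')\ge cs^{-5/2}$.

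By the strong Markov property and (R1), the paths from $Y$ to $Y'$ that visit $H$ during $[0,s/2]$ have total probability at most $Cs^{-5/2}\Pr_Y(\sigma\le t)$. Since the kernel is symmetric, time reversal bounds those that visit $H$ during $[s/2,s]$ by $Cs^{-5/2}\Pr_{Y'}(\sigma\le t)$. By (6), we can fix $K$ so that, for all small enough $\rho$,

$$
\Pr\nolimits_Y(Y^s=Y',\ \sigma>s)\ge ct^{-5/2}.
$$

From the origin, with probability at least $c$, the first $K$ increments all equal $e_1$. This path avoids $H$ and ends at the remote point $Ke_1$. Define the set of lattice points

$$
Q=\{Y:\ 4K\tau\le Y_1,Y_2,Y_3\le5K\tau,\ \ 2\sqrt t\le Y_4,Y_5\le3\sqrt t\}.
$$

Its points are remote when $5K\rho\le3$, and $|Q|\ge c\tau^3t$. Therefore the walk started at the origin satisfies

$$
\Pr(Y^s=Y,\ \sigma>s)\ge ct^{-5/2}\qquad(Y\in Q,\ t/2\le s\le t). \tag{7}
$$

**Step 4: descent from $Q$.** Let $m=\lceil\tau^2\rceil$ and start from $Y\in Q$. Consider the points $Y'$ with $Y_j'\le\tau/(6\kappa^3)$ for $j\le3$ and $|Y_j'-Y_j|\le\tau$ for $j=4,5$. There are at least $c\tau^5$ of them. By (R2) with $D=5K$, the walk is at one of them at time $m$ with probability at least $c_5$, where $c_5$ does not depend on $\rho$.

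By (R3), a displacement of $\sqrt t$ by time $m$ has probability at most $10\rho^2$. Take $\rho$ so small that this is at most $c_5/2$. With probability at least $c_5/2$, the walk then reaches one of these points at time $m$ without such a displacement. We work on this event.

After $\sigma$, the identity (4) may fail. However, term 1 can only lower $y_1,y_2,y_3$ and raise $y_4,y_5$, and the walk stays below $4\sqrt t<\Lambda$. Induction on (2) gives, for $s\le m$,

$$
\pi(y_j^s)\le\gamma Y_j^s\quad(j\le3),\qquad\pi(y_j^s)\ge\gamma Y_j^s\quad(j=4,5).
$$

Since $Y_4^m,Y_5^m\ge\sqrt t$, at time $m$ we have

$$
y_1+y_2+y_3\le\frac{\gamma\tau}{2\kappa^2},\qquad y_4y_5\ge\frac{\gamma\tau}{\kappa^2}.
$$

The values $\pi^{-1}(\gamma Y_j^m)$ satisfy the same bounds, so $\sigma\le m$. Also, $\partial_wP\le-\gamma/(2\kappa^2)$ at time $m$. As $m\le t/4$, Fact 2 yields

$$
\sum_{i=0}^{\lfloor t/2\rfloor}\Pr\nolimits_Y(\sigma\le m,\ A^i\in\mathcal W)\ge c/\gamma\qquad(Y\in Q). \tag{8}
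$$

**Step 5: summation.** In any run, at most $m$ integers $s$ satisfy $s<\sigma\le s+m$. The step size is constant, so $(Y,y,w,u,v)$ is a time-homogeneous Markov chain. By (4), (7) and (8),

$$
\begin{aligned}
m\Pr(A^t\in\mathcal W)&\ge\sum_{s=\lceil t/2\rceil}^t\ \sum_{Y\in Q}\Pr(Y^s=Y,\sigma>s)\,\Pr\nolimits_Y(\sigma\le m,\ A^{t-s}\in\mathcal W)\\
&\ge c\,t^{-5/2}\cdot\tau^3t\cdot\gamma^{-1}.
\end{aligned}
$$

Since $m\le2\tau^2$ and $\tau=\gamma t$, we obtain $\Pr(A^t\in\mathcal W)\ge ct^{-1/2}$. ∎

### 2) Instance 2

Here we redefine

$$
Y^s=\frac{\pi(y^s)-\pi(1/2)}\gamma,\qquad\Lambda=\frac{\pi(1)-\pi(1/2)}\gamma-1,
$$

with $\pi=\pi_y$. Terms 6 and 7 add to $Y$ the increments of a symmetric walk $S$ with steps in $\{-1,0,1\}$. Term 1 can only lower $Y$, by at most $2w$ per iteration.

**Step 1: reaching $w=u=v=g=0$.** Let $\beta>0$ be the probability that a given mode is drawn together with term 1. Put $s_1=\lfloor c_6/\gamma\rfloor$ and $s_2=\lceil C_6/\gamma\rceil$, with $c_6$ small and $C_6$ large. Let $E$ be the event that both of the following hold:

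- For $i=1,2$, each mode is drawn with term 1 at least $\beta s_i/2$ times in the first $s_i$ iterations.
- $\max_{s\le s_2}|S_s|\le\sqrt t/4$.

Since $s_1\to\infty$ and $s_2\le Ct^{5/6}$, the inequalities of Chebyshev and Kolmogorov give $\Pr(E)\ge1/2$ for large $t$.

Fix draws in $E$, and fix initial values $g^0\ge1/2$ and $w^0,u^0,v^0\le\delta$. Here $\delta\le1/16$ is a small constant chosen after $c_6$ and $C_6$. Because $1\le\partial_gP\le4$, the variable $g$ stays at least $1/4$ up to time $s_1$ and equals zero at time $s_2$.

As long as $y\ge1/2$ and $s\le s_1$, the derivatives of $P$ in $w,u,v$ are at least $1/8$. These three variables then never increase, and for small $\delta$ they vanish by time $s_1$. They remain zero as long as $y\ge1/2$.

Now vary $y^0$. We make three observations.

1. Suppose that $Y^s\le0$ for some $s\le s_2$. Summing from the last such time gives $Y^{s_2}\le1+\sqrt t/2<\sqrt t$. In particular, this holds for $y^0=1/2$. It also follows that $Y^{s_2}\ge\sqrt t$ implies $w=u=v=g=0$ at time $s_2$.

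2. Suppose that $y^0=3/4$. As long as $y\ge1/2$, the displacement of $\pi(y)$ up to time $s_2$ is at most $\rho/4+2\delta(C_6+1)$. For small $\rho$ and $\delta$, induction keeps $y$ in $[5/8,7/8]$. Hence $Y^{s_2}\ge c/\gamma\ge2\sqrt t$.

3. Each update is $(1+C\gamma)$-Lipschitz in the coordinates $\pi(z)$. So $y^0\mapsto\gamma Y^{s_2}$ is $C$-Lipschitz.

By the intermediate value theorem and the Lipschitz bound, each Borel set $J\subseteq[\sqrt t,2\sqrt t]$ has a preimage of measure at least $c\gamma|J|$ under $y^0\mapsto Y^{s_2}$. Let $\mathcal R$ be the event that $w=u=v=g=0$ at time $s_2$. Integrating over the draws and the other initial values gives

$$
\Pr(\mathcal R,\ Y^{s_2}\in J)\ge c\gamma|J|. \tag{9}
$$

**Step 2: the law near the threshold.** Let $\sigma$ be the first $s\ge s_2$ with $Y^s\notin[0,\Lambda]$. On $\mathcal R$, from time $s_2$ up to $\sigma$, the variables $w,u,v,g$ stay at zero and $Y$ moves as the walk $S$.

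Fix $s\in[t/2,t]$ and put $m=s-s_2\in[t/4,t]$. Let $k_1=\lceil\sqrt t\rceil$ and $k_2=\lfloor2\sqrt t\rfloor-1$. By (9) and time reversal, the law of $Y^s$ on $\mathcal R\cap\{\sigma>s\}$ dominates, on $(0,1)$, the constant density

$$
c\gamma\,\Pr\big(0\le S_i\le\Lambda-1\text{ for all }i\le m,\ \ k_1\le S_m\le k_2\big). \tag{10}
$$

The reflection principle gives, for $k\ge0$,

$$
\Pr\Big(\min_{i\le m}S_i\ge0,\ S_m=k\Big)=\Pr(S_m=k)-\Pr(S_m=k+2).
$$

The sum over $k_1\le k\le k_2$ telescopes. By Fact 1, it equals

$$
2m^{-1/2}\Big(\mathfrak g\big(\sqrt{t/m}\big)-\mathfrak g\big(2\sqrt{t/m}\big)+o(1)\Big)\ge ct^{-1/2}.
$$

By optional stopping, the probability of exceeding $\Lambda-1$ before reaching $-1$ is at most $1/\Lambda\le C\rho t^{-1/2}$. For small $\rho$, the density (10) is therefore at least $c\gamma t^{-1/2}$.

**Step 3: summation.** Let $\Pr_x$ denote the chain started at $Y=x\in(0,1/2)$ with $w=u=v=g=0$. The draw $(1,\{6\})$ sends $Y$ below $-1/2$, where $\partial_wP\le-c\gamma$. By Fact 2,

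$$
\sum_{i=0}^{\lfloor t/2\rfloor}\Pr\nolimits_x(Y^1<0,\ A^i\in\mathcal W)\ge c/\gamma.
$$

The events $\{\sigma=s+1\}$ are disjoint, so

$$
\Pr(A^t\in\mathcal W)\ge\sum_{s=\lceil t/2\rceil}^t\int_0^{1/2}c\gamma t^{-1/2}\,\Pr\nolimits_x(Y^1<0,\ A^{t-s}\in\mathcal W)\,dx\ge ct^{-1/2}.\qquad∎
$$

## Appendix E. Proof of Proposition 1

Write $A_1=(a,1+q)$. The objective and the divergence separate in $a$ and $q$, so $\mathcal S$ is the sum of two scalar measures. The two terms involving $q$ are $f_4$ and $f_5$. The arguments of Appendices A and B therefore bound the expected measure for $q$ from below by $c\min\{\eta_t,1\}$.

The sampled derivative in $a$ is bounded and nonnegative. With $\tau_t=\sum_{s<t}\eta_s$, this gives $|\phi'(a^t)|\le C(1+\tau_t)$. Since $\partial_aF=1/2$, the proximal point satisfies $\phi'(\hat a)=\phi'(a)-\lambda$.

The function $\phi''$ is decreasing and proportional to $|\phi'|^\nu$, where $\nu=(2+\alpha)/(1+\alpha)$. At $a=a^t$, the substitution $x\mapsto\phi'(a)-\phi'(x)$ gives

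$$
D_\phi(\hat a,a)=\int_{\hat a}^a\big(\phi'(a)-\phi'(x)\big)\,dx\ge\frac{\lambda^2}{2\phi''(\hat a)}\ge c(1+\tau_t)^{-\nu}.
$$

Both lower bounds are nonincreasing in $t$. Hence

$$
\min_{t\le T}\mathbb E\,\mathcal S(A^t)\ge c\big(\min\{\eta_T,1\}+(1+\tau_T)^{-\nu}\big). \tag{11}
$$

Let $\theta=\nu/(1+\nu)=(2+\alpha)/(3+2\alpha)$, and suppose that the left side of (11) is $o(T^{-\theta})$. The first term forces $\eta_T=o(T^{-\theta})$, so $\tau_T=o(T^{1-\theta})$. Since $\nu(1-\theta)=\theta$, it follows that $T^\theta(1+\tau_T)^{-\nu}\to\infty$. This contradicts (11). ∎
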